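# No Buckets Needed: A Simpler Proof of Meyer's Average-Case Bound for Parallel Shortest-Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-source shortest-path (SSSP) problem on directed graphs with $n$ nodes and $m$ edges whose weights are independent and uniform in $[0,1]$. Meyer showed that a randomized CRCW PRAM solves it in $\mathcal{O}(T)$ expected time with $\mathcal{O}(n+m+T)$ expected work, where $T=\log^2 n\cdot\min_i\{2^i\cdot\mathbf{E}[\mathcal{L}]+|V_i|\}$. Here $\mathcal{L}$ is the largest finite distance from the source, and $V_i$ is the set of nodes of in-degree at least $2^i$. We give a simpler proof of this theorem. The algorithm scans the same nodes in the same phases as Meyer's, but one unsorted list per degree class replaces his buckets. A single mapping from scans to paths bounds both the number of scans and the number of phases, and no high-probability estimate for the weights is needed.

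## 1 Introduction

An instance of the *single-source shortest-path problem* (SSSP) consists of a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, $E\subseteq V\times V$, a source $s$, and nonnegative edge weights $c(u,v)$. The task is to find, for every node $v$, the least weight $\mathrm{dist}(v)$ of a path from $s$ to $v$. We assume that $s$ has an edge to some other node, since otherwise there is nothing to compute. We write $\mathcal{L}$ for the largest finite distance and, for integers $i\ge0$, $V_i$ for the set of nodes of in-degree at least $2^i$.

In the *average-case* setting the graph is arbitrary but fixed, and the weights are independent and uniform in $[0,1]$. Our machine is the randomized CRCW PRAM [7], on which one of several concurrent writes to a cell succeeds. Arithmetic on weights, including rounding down, has unit cost. We measure parallel *time* and the total number of operations, called *work*.

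### 1.1 Previous Work.

Sequential SSSP takes linear expected time in this setting, as shown by Meyer [10] and Goldberg [4]. Hagerup [5] gave a simpler proof of that sequential result.

In parallel, the $\Delta$-stepping algorithm of Meyer and Sanders [13] has a time bound that grows with the maximum degree. Meyer [9] reduced the influence of a few high-degree nodes, at the price of $\mathcal{O}(n\log n)$ extra work. His algorithm **PIS-SP** [11] (see also [12]) avoids this price by giving each node a step-width that depends on its in-degree. Its analysis is our subject. The recent worst-case tradeoffs of [6, 8] have superlinear work bounds and do not imply Meyer's result.

The proof in [11], which is the simplest one we know of, has three parts:

- An induction over the phases maps rescans to paths of small edge weights.
- A separate argument cuts the phases into chunks and shows, from a tail bound for sums of edge weights, that each chunk makes progress with high probability.
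- The queue is built from cyclic arrays of resizable buckets, with pointers to the first nonempty ones. Its minimum is found by a staged search that uses suffix minima and a randomized constant-time minimum algorithm.

### 1.2 New Result.

We reprove the main theorem of [11] with the same bounds (Theorem 1 below). The scan rule of PIS-SP is unchanged; only the storage of the queue differs. Two observations shorten the proof.

First, we single out certain *primary* scans. The number of phases that contain one is bounded by counting multiples of a step-width, without any probability. Every other scan is traced back to a primary scan along a path, one edge per phase. Counting these paths bounds scans and phases at once, so the second part above disappears.

Second, a node of in-degree $d$ has step-width $\Theta(1/d)$, and it waits in the queue only while the search advances by a distance of less than two. It can therefore pay for being inspected at every multiple of its step-width. Hence unsorted lists suffice, and none of the devices in the third part is needed.

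Several ingredients are borrowed. Charging rescans to paths goes back to [13]. The paths we use, the estimate of their expected number, the grouping of relaxations, and the idea of charging queue maintenance to in-degrees are from [11]. Queues kept in flat arrays appear in practical stepping algorithms [3], and our order of opening the lists resembles radix heaps [1]. We prove everything we use except for two standard PRAM primitives.

Section 2 fixes the terminology and states these primitives. Section 3 contains the proof, and Section 4 concludes.

## 2 Preliminaries

As in Dijkstra's algorithm [2], each node has a *tentative distance* $\mathrm{tent}(v)$, initially $0$ for $s$ and $\infty$ otherwise. A node is *reached* once this value is finite. There is a set $Q$ of *queued* nodes, initially $\{s\}$. To *scan* a set $R\subseteq Q$, we remove it from $Q$ and *relax* all edges leaving it at once: each $\mathrm{tent}(v)$ is replaced by the minimum of itself and the values $\mathrm{tent}(u)+c(u,v)$, $u\in R$, all computed from the old tentative distances. Every node whose tentative distance strictly drops is put into $Q$.

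We use the following primitives on arrays of $k\le n+m$ items.

**Prefix computations.** Prefix sums, the removal of marked items, and the minima of contiguous segments take $\mathcal{O}(\log n)$ time and $\mathcal{O}(k)$ work [7].

**Grouping.** Rajasekaran and Reif [14] sort $k$ integers from $\{1,\dots,k\}$ on a CRCW PRAM in $\mathcal{O}(\log k)$ time and $\mathcal{O}(k)$ work, with high probability in $k$. Repeating after a failure gives the same bounds in expectation. Hence items tagged with nodes, or with integers from $\{0,\dots,n\}$, can be grouped by tag in $\mathcal{O}(\log n)$ expected time and $\mathcal{O}(k)$ expected work. Each item writes its index into a cell reserved for its tag, and the items are sorted by the index that survives there.

## 3 Individual Step-Widths without Buckets

### 3.1 The Algorithm.

The *class* of a node $v$ is the least integer $i\ge0$ with $\mathrm{indeg}(v)<2^i$. Thus $V_x$ consists of the nodes of class greater than $x$, and no class exceeds $h:=\lfloor\log_2 n\rfloor+1$. Let $\Delta_i:=2^{-i-1}$. A node $v$ of class $i$ has *step-width* $\Delta(v):=\Delta_i$. If $v$ is reached, its *key* is $\mathrm{tent}(v)$ rounded down to a multiple of $\Delta(v)$. So
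$$\mathrm{indeg}(v)\cdot\Delta(v)\le 1/2,\qquad \mathrm{key}(v)\le\mathrm{tent}(v)<\mathrm{key}(v)+\Delta(v).\tag{1}$$

PIS-SP runs in phases $t=1,2,\dots$ until $Q$ is empty. A subscript $t$ refers to the start of phase $t$. The phase determines
$$M_t:=\min_{v\in Q_t}\mathrm{tent}_t(v)\qquad\text{and}\qquad R_t:=\{v\in Q_t:\mathrm{key}_t(v)\le M_t\},$$
and then scans $R_t$. This is the rule of [11]: no queued node has tentative distance below $M_t$, so the class-$i$ nodes of $R_t$ are those in the bucket of width $\Delta_i$ that contains $M_t$. Our first phase is the initialization step of [11].

By (1), and since the weights lie in $[0,1]$,
$$\text{every tentative distance assigned in phase } t \text{ lies in } [M_t,\,M_t+2).\tag{2}$$
Hence $M_t$ never decreases, and a node attaining $M_t$ is scanned and never queued again. The algorithm therefore stops. At that point $\mathrm{tent}(v)\le\mathrm{tent}(u)+c(u,v)$ holds for every edge, and each finite tentative distance is the weight of a walk from $s$. Thus $\mathrm{tent}=\mathrm{dist}$. In particular, each $M_t$ is the distance of some node, so
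$$0=M_1\le M_2\le\dots\le\mathcal{L}.\tag{3}$$

**Definition 1** *Put $M_0:=-1$. A node $v\in Q_t$ is* **waiting** *in phase $t$ if $\mathrm{key}_t(v)>M_{t-1}$, and* **ready** *otherwise. The scan of a waiting node is* **primary**, *and so is a phase that contains such a scan.*

We record two consequences.

**(A)** *A node that has been scanned never waits again; so it has at most one primary scan.* Indeed, its key was at most $M_t$ when it was scanned in phase $t$. Keys never increase, and $M_t$ never decreases.

**(B)** *If $v$ is ready in phase $t$, then $\mathrm{tent}(v)$ dropped in phase $t-1$.* No node is ready in phase 1, so $t\ge2$. Without a drop, $v$ would have been in $Q_{t-1}$ with the same key, which is at most $M_{t-1}$. It would then have been scanned and not put back.

### 3.2 Counting Scans and Phases.

Let $K$ be the number of primary phases. The first two lemmas hold for every choice of weights in $[0,1]$.

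**Lemma 1** *For every integer $x\ge0$, we have $K\le 1+2^{x+1}\mathcal{L}+|V_x|$.*

**Proof:** From each primary phase $t\ge2$ pick a node $v_t$ with a primary scan in that phase. These nodes are distinct by (A), so at most $|V_x|$ of them lie in $V_x$. For each of the others, $\mathrm{key}_t(v_t)$ is a multiple of $\Delta_x$ in $(M_{t-1},M_t]$. By (3), these intervals are disjoint subsets of $(0,\mathcal{L}]$, which contains at most $\mathcal{L}/\Delta_x=2^{x+1}\mathcal{L}$ multiples of $\Delta_x$. $\square$

**Definition 2** *A* **light path** *is a simple path, possibly without edges, each of whose edges $(u,v)$ satisfies $c(u,v)\le\Delta(v)$.*

These are the simple degree-weight balanced paths of [11].

**Lemma 2** *The scans can be mapped injectively to light paths so that the following holds. The path assigned to a scan of $v$ in phase $t$ ends in $v$, and if it has $k$ edges, then phase $t-k$ is primary.*

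**Proof:** Suppose that the scan of $v$ in phase $t$ is not primary. By (B), $\mathrm{tent}_t(v)=\mathrm{tent}_{t-1}(u)+c(u,v)$ for some $u\in R_{t-1}$. Fix such a $u$, and call its scan in phase $t-1$ the *parent* of the given scan. Since $v$ is ready,
$$\mathrm{tent}_{t-1}(u)\ \ge\ M_{t-1}\ \ge\ \mathrm{key}_t(v)\ >\ \mathrm{tent}_t(v)-\Delta(v),$$
so $c(u,v)<\Delta(v)$.

Now take any scan, say of $v$ in phase $t$, and follow parents until a primary scan is met. This gives a walk $\langle v_0,\dots,v_k=v\rangle$ whose first node has its primary scan in phase $t-k$. Along the walk, the tentative distances at which the nodes are scanned do not decrease. A node can only be rescanned at a strictly smaller tentative distance, so no node repeats, and the walk is a light path.

The path determines the scan. Its first node has only one primary scan, which fixes $t-k$. Its length then fixes $t$, and its last node is $v$. $\square$

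**Lemma 3** *For independent edge weights uniform in $[0,1]$, the expected number of scans of each node is at most $2$, and the expected number of phases is at most $(h+1)\cdot\mathbf{E}[K]+1$.*

**Proof:** A simple path $\langle v_0,\dots,v_k\rangle$ has distinct edges, so it is light with probability $\Delta(v_1)\cdots\Delta(v_k)$. Fix $v_k=v$ and sum this product over all walks with $k$ edges, first over $v_0$, then over $v_1$, and so on. By (1), each summation contributes a factor of at most $1/2$. Hence the expected number of light paths with $k$ edges that end in $v$ is at most $2^{-k}$. By Lemma 2, the expected number of scans of $v$ is at most $\sum_{k\ge0}2^{-k}=2$.

There are at most $(h+1)K$ phases $t$ such that one of the phases $t-h,\dots,t$ is primary. Every other phase contains a scan, and Lemma 2 maps this scan to a light path with more than $h$ edges. Different phases yield different paths. The expected number of such paths is at most $n\sum_{k>h}2^{-k}=n\cdot2^{-h}<1$. $\square$

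### 3.3 Node Selection from Unsorted Lists.

It remains to find $M_t$ and $R_t$ for $t\ge2$; phase 1 just scans $s$. We keep the ready nodes in an array $A$. For each class $i\ge1$ we keep an unsorted list $W_i$, stored as an array with room for the whole class. (No node of class $0$ is queued after phase 1.)

A node is appended to the list of its class when it is first reached, and it is not moved when its tentative distance drops. Thus $W_i$ holds all waiting nodes of class $i$, and possibly some *stale* entries, which are not waiting. An entry $v$ is stale exactly if $\mathrm{key}_t(v)\le M_{t-1}$, and then it remains so.

In phase $t$, let $g_i$ be the least multiple of $\Delta_i$ that exceeds $M_{t-1}$. The key of a waiting node of class at most $i$ is a multiple of $\Delta_i$ exceeding $M_{t-1}$, so
$$\mathrm{tent}_t(v)\ge\mathrm{key}_t(v)\ge g_i\quad\text{for every waiting node } v \text{ of class at most } i.\tag{4}$$
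The procedure in Figure 1 *opens* the lists in the order $W_h,W_{h-1},\dots$ until (4) shows that the remaining ones do not matter.

> **Select**
>
> 1. Let $a$ be the least tentative distance in $A$ ($\infty$ if $A$ is empty). Let $S$ be an empty array.
> 2. For $i=h,h-1,\dots,1$:
>    - If $a<g_i$, or some waiting node $v$ in $S$ has $\mathrm{tent}(v)<g_i$, leave the loop.
>    - Otherwise open $W_i$, that is, move its entries to the end of $S$.
> 3. Delete the stale entries of $S$. If $A\cup S$ is empty, report that $Q$ is empty and stop.
> 4. Let $M$ be the least tentative distance in $A\cup S$, and let $R:=A\cup\{v\in S:\mathrm{key}(v)\le M\}$. Return the other nodes of $S$ to their lists.

**Figure 1.** Node selection in phase $t\ge2$.

**Lemma 4** *For every choice of weights in $[0,1]$, Select finds $M=M_t$ and $R=R_t$, or correctly reports that $Q$ is empty, in $\mathcal{O}(\log n)$ expected time. Apart from $\mathcal{O}(\log n+|R_t|)$ operations per call, all calls together need $\mathcal{O}(m)$ expected work.*

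**Proof:** *Correctness.* Put $M_t=\infty$ and $R_t=\emptyset$ if $Q$ is empty. When the test for $i$ is made, each queued node is in $A$, or is a waiting node in $S$, or is a waiting node of class at most $i$. By (4), the test therefore succeeds if and only if $M_t<g_i$. If it succeeds, the queued nodes outside $A\cup S$ have keys above $M_t$, so they neither attain the minimum nor belong to $R_t$. If no test succeeds, $A\cup S$ contains all queued nodes. In both cases steps 3 and 4 give the right answer. We have also shown that
$$W_i \text{ is opened in phase } t \text{ only if } M_{t-1}<g_i\le M_t.\tag{5}$$

*Time.* An iteration of step 2 takes constant time: the test is one concurrent write to a flag, and the move copies an array of known length. The other steps need a constant number of prefix computations and one grouping by class.

*Work.* Just after a list is opened, charge one unit to every node in $S$. Up to a constant factor, this pays for the move, for the next test, and for the expected work on $S$ in steps 3 and 4. The remaining work is $\mathcal{O}(\log n+|A|)$, and $A\subseteq R_t$.

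Consider a node $v$ of class $j\ge1$ that is first reached in phase $t_0$. It is charged only at openings of lists $W_i$ with $i\le j$. Fix such an $i$. If $W_i$ is opened in a phase $t$ in which $v$ is waiting, then (2), (3) and (5) give
$$M_{t_0}\le M_{t-1}<g_i\le M_t\le\mathrm{tent}_t(v)<M_{t_0}+2 .$$
Different such phases thus yield different multiples $g_i$ of $\Delta_i$ in one open interval of length two. So there are at most $2/\Delta_i=2^{i+2}$ of them. As a stale entry, $v$ is in $S$ during at most one call, because that call deletes it. The total charge to $v$ is therefore at most
$$\sum_{i=1}^{j}\left(2^{i+2}+1\right)=\mathcal{O}(2^j)=\mathcal{O}(\mathrm{indeg}(v)).$$
Summing over all nodes gives $\mathcal{O}(m)$. $\square$

We can now prove the main theorem of [11]. Its statement there prints $\mathcal{L}$ where the abstract and introduction have $\mathbf{E}[\mathcal{L}]$; we follow the latter.

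**Theorem 1** *Let $G$ be a directed graph in which $s$ has an edge to another node, let the edge weights be independent and uniform in $[0,1]$, and put*
$$T:=\log^2 n\cdot\min_{i\ge0}\{2^i\cdot\mathbf{E}[\mathcal{L}]+|V_i|\}.$$
*With its queue stored as above, PIS-SP solves SSSP on a randomized CRCW PRAM in $\mathcal{O}(T)$ expected time and with $\mathcal{O}(n+m+T)$ expected work.*

**Proof:** In-degrees, classes and the space for the lists are obtained by grouping, repeated doubling and prefix sums, in $\mathcal{O}(\log n)$ expected time and with $\mathcal{O}(n+m)$ expected work.

Once $R_t$ is known, prefix sums over the out-degrees let us list the values $\mathrm{tent}_t(u)+c(u,v)$ for all edges $(u,v)$ with $u\in R_t$. We group them by $v$ and update $\mathrm{tent}(v)$ from the minimum of its group. By (B), the next array $A$ consists of the nodes whose tentative distance dropped and whose key is now at most $M_t$. The newly reached nodes are grouped by class and appended to their lists.

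Fix the weights. They determine the sequence of phases, since the coin tosses affect only the cost of grouping and the order of entries in arrays. By the above and Lemma 4, phase $t$ takes $\mathcal{O}(\log n)$ expected time and
$$\mathcal{O}\Big(\log n+\sum_{u\in R_t}(1+\mathrm{outdeg}(u))\Big)$$
expected work, apart from $\mathcal{O}(m)$ over the whole run. One further call of Select detects the empty queue. Now average over the weights, and let $r$ be the expected number of phases. By Lemma 3, each node is scanned at most twice in expectation. So the expected time is $\mathcal{O}(r\log n)$ and the expected work is $\mathcal{O}(n+m+r\log n)$.

Let $D:=\min_i\{2^i\,\mathbf{E}[\mathcal{L}]+|V_i|\}$. Lemmas 1 and 3 give $r\le(h+1)(1+2D)+1$. It only remains to check that $D\ge1$. Take an edge $(s,w)$ with $w\ne s$, and let $d=\mathrm{indeg}(w)$. Since $\mathcal{L}$ is at least the least weight of an edge into $w$, we have $\mathbf{E}[\mathcal{L}]\ge1/(d+1)$. For each $i$, either $w\in V_i$, or $d+1\le2^i$ and hence $2^i\,\mathbf{E}[\mathcal{L}]\ge1$. Thus $D\ge1$, and $r\log n=\mathcal{O}(D\log^2 n)=\mathcal{O}(T)$. $\square$

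## 4 Conclusions

Meyer's bounds follow from two counts of multiples of a step-width (Lemmas 1 and 4) and one count of paths (Lemmas 2 and 3). Apart from the check that $D\ge1$, the distribution of the weights enters only through the expected number of light paths. Lemmas 1 to 3 do not depend on how the queue is stored, so they apply to the original bucket implementation as well.

One logarithmic factor in $T$ is the length of the light paths, and the other is the time for a phase. We have not tried to reduce either of them, or the dependence on $\mathcal{L}$.

## References

[1] R. K. Ahuja, K. Mehlhorn, J. B. Orlin, and R. E. Tarjan. Faster algorithms for the shortest path problem. *Journal of the ACM*, 37(2):213–223, 1990.

[2] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, 1:269–271, 1959.

[3] X. Dong, Y. Gu, Y. Sun, and Y. Zhang. Efficient stepping algorithms and implementations for parallel shortest paths. In *Proc. SPAA*, 2021. arXiv:2105.06145.

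[4] A. V. Goldberg. A simple shortest path algorithm with linear average time. In *Proc. ESA*, volume 2161 of *LNCS*, pages 230–241. Springer, 2001.

[5] T. Hagerup. Simpler computation of single-source shortest paths in linear average time. *Theory of Computing Systems*, 39(1):113–120, 2006.

[6] I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Improved strongly polynomial work-span tradeoffs for directed single source shortest paths. arXiv:2607.19342, 2026.

[7] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[8] A. Karczmarz, W. Nadara, and M. Sokołowski. Strongly polynomial parallel work-depth tradeoffs for directed SSSP. arXiv:2510.19780, 2025.

[9] U. Meyer. Heaps are better than buckets: Parallel shortest paths on unbalanced graphs. In *Proc. Euro-Par*, volume 2150 of *LNCS*, pages 343–351. Springer, 2001.

[10] U. Meyer. Single-source shortest-paths on arbitrary directed graphs in linear average-case time. In *Proc. SODA*, pages 797–806. ACM–SIAM, 2001.

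[11] U. Meyer. Buckets strike back: Improved parallel shortest-paths. Technical Report ALCOMFT-TR-02-50, 2002.

[12] U. Meyer. *Design and Analysis of Sequential and Parallel Single-Source Shortest-Paths Algorithms*. Dissertation, Universität des Saarlandes, 2002.

[13] U. Meyer and P. Sanders. Δ-stepping: A parallelizable shortest path algorithm. *Journal of Algorithms*, 49(1):114–152, 2003.

[14] S. Rajasekaran and J. H. Reif. Optimal and sublogarithmic time randomized parallel sorting algorithms. *SIAM Journal on Computing*, 18(3):594–607, 1989.
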